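# Worst-Case Pressure Margins for Predictive Control of Friction-Dominated Gas Networks: Logarithmic for Linear Dynamics, Polynomial for Quadratic Friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the operating limits of a gas network must be widened so that a controller with a short load forecast serves every load that optimal control serves with a perfect one. The model is friction-dominated, lumped in space and implicit in time. It has a common pressure band, bounded compressor boosts, no flow limits, and loads of either sign. Let $\theta$ be the product of total storage and largest resistance to supply, measured in time steps. For the linearized dynamics and a forecast of $H$ steps, the worst-case widening factor has exact order $\log(2+\theta/H)$. The upper bound holds for every topology, and a tree with one compressor attains it. For the nonlinear dynamics and a one-step forecast, the worst-case factor is $\theta^{2/3}$ up to logarithmic factors, provided that the widened band keeps squared pressure within 50% of its midpoint. This order is attained by a memoryless one-step controller that permits flow reversal and respects the original boost limits. Linearization can therefore underestimate the required margin exponentially.

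## 1 Introduction

Compressor schedules for transient pipeline flow are commonly computed by optimal control (OC), which requires the loads over the whole planning period [18]. Model-predictive control (MPC) needs only a short forecast [8], and in its most economical form it looks a single step ahead [10, 2]. Baker, Shivakumar, Armbruster, Platte and Zlotnik [2] report that linear and nonlinear one-step MPC come within about 5% of the optimal compressor energy. They also observe that MPC can become infeasible while OC is still feasible. They leave open how this gap depends on topology, pipe parameters and loads, and they identify feasibility under uncertain loads as a critical problem.

Existing guarantees address different questions. Monotonicity certifies a given schedule against a prescribed range of loads [12], and turnpike estimates describe optimal solutions near a steady state [9]. Competitive and regret analyses compare causal with clairvoyant control of linear systems, but for summed quadratic costs [7, 14, 11]. The closest results on peak values concern buffer minimization [5] and clock synchronization [6], where logarithmic losses occur. The states in those problems are pure integrators. In a pipeline, stored gas moves by itself, most pipes are not actuated, and the flow law is nonlinear.

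This paper measures the gap by the factor by which the operating limits must be widened before some controller with a short forecast serves every load that OC serves. We use a lumped friction-dominated model with a common pressure band, bounded compressor boosts, no flow limits, and loads of either sign. The worst case over networks is governed by a single time constant $\theta$.

The first contribution is a sharp law for the linearized system. With a forecast of $H$ steps, a factor of order $\log(2+\theta/H)$ suffices on every network, whatever its cycles, compressors and spatial refinement. The same order is necessary on a tree with one compressor. The upper bound rests on an entropy estimate for the time regularity of diffusion on arbitrary graphs.

The second contribution is the corresponding law for quadratic friction. With a one-step forecast, the worst-case factor is $\theta^{2/3}$ up to logarithms, provided that the widened band keeps squared pressure within 50% of its midpoint. The upper bound places no restriction on flow variations and is achieved by a one-step program. The lower bound holds because loads can change the effective resistance of a pipe, which no fixed linearization captures.

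Section 2 gives the flow equations, and Section 3 defines the comparison between MPC and OC. Section 4 proves the regularity estimate. Sections 5 and 6 treat the linear and nonlinear systems, and Section 7 concludes. The letters $C$ and $c$ denote positive absolute constants that may change between lines.

## 2 Network Flow Equations

### 2.1 Nonlinear System

A network is a finite connected directed graph. It has at least one supply node, where density is constant. The other nodes are withdrawal nodes, and every edge meets one of them. Integrating the friction-dominated isothermal momentum equation along a segment $k:i\mapsto j$ with mass flow $q_k$ gives

$$\rho_i^2+b_k-\rho_j^2=\frac{\lambda_k\ell_k}{\sigma^2D_k\chi_k^2}\,q_k|q_k| .$$

Here $\lambda_k,\ell_k,D_k,\chi_k$ are the friction factor, length, diameter and cross-section, and $\sigma$ is the sound speed. The *boost* $b_k=(\mu_k^2-1)\rho_i^2$ of a compressor with ratio $\mu_k$ is the control variable. It vanishes on edges without a compressor.

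Choose units in which the admissible band for $\rho^2$ is $[1-\varepsilon,1+\varepsilon]$. Write $\rho_j^2=1+\varepsilon x_j$, and let $\varepsilon u_k$ be the deviation of $b_k$ from the midpoint of its range. The operating limits become

$$|x_j|\le 1,\qquad |u_k|\le a_k. \tag{1}$$

Define the incidence matrix by $(Qx)_k=x_j-x_i$, with $x$ set to zero at supply nodes. Implicit time stepping of the mass balance, as in [2], gives

$$\Lambda\big(\varrho(x(t))-\varrho(x(t-1))\big)=Q'F\big(u(t)-Qx(t)\big)-w(t),\qquad t=1,2,\dots, \tag{2}$$

where $w$ is the scaled load and

$$\varrho(x)=\tfrac2\varepsilon\big(\sqrt{1+\varepsilon x}-1\big),\qquad F_k(y)=c_k\operatorname{sgn}(y+y_k^0)\,|y+y_k^0|^{1/2}.$$

The offsets $y^0_k$ contain the supply densities and midpoint boosts. The diagonal matrix $\Lambda$ holds the nodal volumes divided by twice the time step. We allow all values $c_k>0$ and $\Lambda_j\ge0$. Nodes with $\Lambda_j>0$ are *storage nodes*, and we assume that there is at least one. The remaining withdrawal nodes are *junctions*.

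Adding $-\Lambda\xi$ to $w(t+1)$ has the same effect as adding $\xi$ to $\varrho(x(t))$ before step $t+1$. We call this a *kick* $\xi$ at time $t$. Any initial state is a kick at time zero, so we take $x(0)=0$.

### 2.2 Linear System

Linearize (2) about a fixed nominal state with nonzero flows. Absorb the constant terms into $w$ and the slopes of $\varrho$ into $\Lambda$. The result is

$$\Lambda\big(x(t)-x(t-1)\big)=-Lx(t)+Q'Gu(t)-w(t),\qquad L=Q'GQ, \tag{3}$$

where $G=\operatorname{diag}(g_k)$ contains the slopes of the $F_k$. We call $1/g_k$ the resistance of edge $k$. Because the input is the boost rather than the ratio, $L$ is symmetric positive definite even when compressors lie on cycles.

### 2.3 Network Time Constant

Define

$$V=\sum_j\Lambda_j,\qquad R=\max_{j:\,\Lambda_j>0}(L^{-1})_{jj},\qquad \theta=RV. \tag{4}$$

Thus $R$ is the largest effective resistance between a storage node and the supply. For a uniform pipe with gas velocity $v$, the quantity $\theta$ is the diffusion time $\lambda|v|\ell^2/(\sigma^2D)$ in time steps.

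For the nonlinear system, we use (4) with $g_k$ equal to the least slope of $F_k$ under the limits (1). Hence

$$g_k=\frac{c_k}{2\sqrt{Y_k}},\qquad Y_k=\max\big|u_k-(Qx)_k+y_k^0\big|\ge1, \tag{5}$$

with the maximum taken over (1). If $\varepsilon\le1/2$, then every linearization about an admissible state has time constant at most twice that of the nonlinear system.

The free evolution of (3) is given by $P=(\Lambda+L)^{-1}\Lambda$. Put $\pi_j=\Lambda_j/V$.

**Proposition 1** *The matrix $P$ is nonnegative with row sums at most one, and every vector $Px$ attains its largest modulus at a storage node. The block of $P$ on the storage nodes is self-adjoint and positive definite on $L^2(\pi)$. The real powers $P^s$, $s\ge0$, of this block are nonnegative with row sums at most one, and*

$$(P^m)_{ij}\le \theta\pi_j/m,\qquad m=1,2,\dots \tag{6}$$

**Proof** The matrix $\Lambda+L$ is a nonsingular M-matrix and $L\mathbf 1\ge0$, which gives the first claim. At a junction, $Px$ is a weighted average of its neighboring values, which gives the second.

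Eliminating the junctions replaces $L$ by a Schur complement $L_S$. This matrix is positive definite, with nonpositive off-diagonal entries and nonnegative row sums. Its inverse is the storage block of $L^{-1}$. On storage nodes, $P=(I+\Lambda^{-1}L_S)^{-1}$, and for $s>0$

$$P^s=\frac1{\Gamma(s)}\int_0^\infty t^{s-1}e^{-t}e^{-t\Lambda^{-1}L_S}\,dt .$$

This is an average of nonnegative matrices with row sums at most one. Finally, $\sum_{m\ge1}P^m=L_S^{-1}\Lambda$ and $(P^m)_{ii}$ decreases in $m$, so $m(P^m)_{ii}\le\theta\pi_i$. The Cauchy–Schwarz inequality extends this to (6). $\square$

## 3 Model-Predictive and Optimal Control

The *margin* of a trajectory is

$$\|(x,u)\|=\sup_t\max\Big\{\|x(t)\|_\infty,\ \max_k|u_k(t)|/a_k\Big\},$$

where $k$ ranges over compressors. A load is *feasible* if some control, chosen with knowledge of the entire load, has margin at most one. These are the loads that OC can serve. Finite horizons are included, since a load can be continued so as to hold the final state fixed.

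A *controller with look-ahead $H\ge1$* is any deterministic rule that selects $u(t)$ from $w(1),\dots,w(t+H-1)$. These data also determine the past states. The MPC of [2] has $H=1$. We define the *margin factor*

$$\kappa_H=\inf\{K:\text{ some controller with look-ahead }H\text{ has margin at most }K\text{ for every feasible load}\}.$$

The choice of controller matters. The linear MPC of [2] minimizes the linearized compressor energy of the current step, and this rule can fail on loads that are far from infeasible.

**Proposition 2** *Consider (3) for a pipe of $N$ equal segments with an inlet compressor and $a_1=1$. Let*

$$\beta=\frac{\cosh(\alpha/2)}{\cosh((N+\frac12)\alpha)},\qquad \cosh\alpha=1+\frac{\theta}{2N^2}.$$

*For every $\delta>2\beta/(1-\beta)$, there is a load that OC serves with margin at most $\delta$ and on which energy-minimizing one-step MPC, subject to (1), becomes infeasible.*

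**Proof** The one-step response to $u=1$ is $\mathbf 1-P\mathbf 1$. Solving its three-term recursion shows that its outlet value is $\beta$. The linearized energy increases with inlet flow and compressor ratio, and both increase with $u$. MPC therefore selects the least feasible $u$.

Under zero load this is $u=-1$, and $x(t)\to-\mathbf 1$. Now apply the load $\delta\Lambda\mathbf 1$ in a single late step. For every $u\le1$, the outlet value is at most $-1+2\beta-\delta(1-\beta)+o(1)<-1$. On the other hand, $u\equiv0$ serves the same load with margin at most $\delta$. $\square$

The threshold tends to $2/(\cosh\sqrt\theta-1)$ under refinement, so it is exponentially small in $\sqrt\theta$. We now determine what the best controllers achieve.

## 4 Time Regularity of the Linear System

In this section, vectors are restricted to storage nodes and norms are taken with respect to $\pi$. Fix a storage node $i$ and define

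$$f_s(j)=(P^s)_{ij}/\pi_j,\qquad \Delta_h(s)=\|f_s-2f_{s+h}+f_{s+2h}\|_1 .$$

Then $f_{s+t}=P^sf_t$, and $\Delta_h(s)$ is the absolute sum of row $i$ of $P^s(I-P^h)^2$. It is at most $4$ and nonincreasing in $s$.

We bound these second differences on all time scales together by charging them to the decrease of entropy. Entropy increments control total variation distances in [3, 15], and level sets of the heat kernel are used in [13]. The argument below combines these ideas with analyticity in time. We begin with a scalar estimate on $J=[-\frac12,\frac12]$.

**Proposition 3** *Let $\phi(z)=\sum_{k\ge0}\alpha_kz^k$ with $|\alpha_k|\le M$, and suppose that $0\le\phi\le1$ on $J$. Then, with $\eta$ ranging over $\frac18,\frac1{16},\dots$,*

$$\sum_\eta\frac1\eta\int_{-1/4}^0|\phi(z)-2\phi(z+\eta)+\phi(z+2\eta)|\,dz\le C\int_J\phi\Big(1+M+\log\frac1\phi\Big)dz. \tag{7}$$

**Proof** We may assume that $a=\int_J\phi$ is positive. Let $\nu\ge1$ be the least integer with $2^{-\nu}M\le a$, and let $p$ be the Taylor polynomial of degree $\nu$. Then $|\phi-p|\le a$ on the disc $|z|\le\frac12$. Thus $\int_J|p|\le2a$, and Cauchy's estimate gives $|\phi''-p''|\le32a$ on $[-\frac14,\frac14]$.

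A trigonometric polynomial $T$ of degree $d$ satisfies $\|T'\|_{L^1}\le d\|T\|_{L^1}$ [19, Ch. X]. After rescaling the interval, apply this to $p(\cos t)\sin t$. It bounds the integral of $|p'|$ over a fixed smaller concentric interval by $C\nu$ times the integral of $|p|$. Two applications give $\int_{-1/4}^{1/4}|\phi''|\le C\nu^2a$. The left side of (7) is therefore at most

$$\sum_\eta\min\{4a/\eta,\ C\nu^2a\eta\}\le C\nu a .$$

It remains to bound $\nu a$. Expanding in Legendre polynomials gives $\sup_J|p|\le(\nu+1)^2\int_J|p|$, so $\phi\le3(\nu+1)^2a$ on $J$. Hence

$$a\log(1/a)\le\int_J\phi\log(1/\phi)+a\log\big(3(\nu+1)^2\big).$$

Minimality of $\nu$ and $a\le1$ give $(\nu-1)\log2\le M+\log(1/a)$. Combine these two inequalities with $(\nu-1)\log2-\log(3(\nu+1)^2)\ge\nu/2-C$ to obtain (7). $\square$

Let $H_j=2^jH$, and let $n\ge0$ be the least integer with $H_n\ge2\theta$. Note that $n\le C\log(2+\theta/H)$.

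**Proposition 4** *For every network and every storage node $i$,*

$$\sum_{j=1}^n\sum_{m\ge0}\Delta_{H_j}(mH_j)\le C\log(2+\theta/H).$$

**Proof** Monotonicity gives $\sum_m\Delta_h(mh)\le36+h^{-1}\int_{8h}^\infty\Delta_h(s)\,ds$. For $s\ge8H_n$, the spectral theorem and (6) give

$$\Delta_h(s)\le\sup_{\zeta\ge0}(h\zeta)^2e^{-(s-H_n)\zeta}\,\|f_{H_n}\|_2\le h^2/s^2 .$$

This range contributes at most $1/4$ in total. By monotonicity again, the remaining integrals sum to at most $4\sum_{k=2}^nX_k$, where

$$X_k=\sum_{1\le j<k}\frac1{H_j}\int_{4H_k}^{5H_k}\Delta_{H_j}(s)\,ds .$$

Fix $\tau=H_k$ and put $S_\lambda=\{f_\tau>\lambda\}$. Define $\phi_\lambda(z)=P^{4\tau(1+z)}\mathbf 1_{S_\lambda}$, which takes values in $[0,1]$ for $z\in J$. Then

$$f_{\tau(5+4z)}=\int_0^\infty\phi_\lambda(z)\,d\lambda .$$

With $B=-4\tau\log P$, the Taylor coefficients of $\phi_\lambda$ are $(-B)^le^{-B}\mathbf 1_{S_\lambda}/l!$. At each node, let $M_\lambda$ be the square root of the sum of their squares. Since $\sum_l(b^le^{-b}/l!)^2\le1$ for $b\ge0$, we have $\|M_\lambda\|_2^2\le\pi(S_\lambda)$. Consequently $\int\phi_\lambda(1+M_\lambda)\,d\pi\le2\pi(S_\lambda)$. Apply Proposition 3 at each node, with $\eta=H_j/(4\tau)$, and use $\int\pi(S_\lambda)\,d\lambda\le1$. This gives

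$$X_k\le C+C\sup_{z\in J}\int\!\!\int_0^\infty\phi_\lambda(z)\log\frac1{\phi_\lambda(z)}\,d\lambda\,d\pi. \tag{8}$$

Fix $z$ and a node $y$, and put $s=4\tau(1+z)$. Let the random variable $\xi$ equal $f_\tau(j)$ with probability $(P^s)_{yj}$, and zero with the remaining probability. At node $y$ we have $\phi_\lambda=\Pr(\xi>\lambda)$. Put $A=1+\mathbb E\xi$. The inequality $\phi\log(1/\phi)\le\phi\log(1/\gamma)+\gamma$, with $\gamma=(1+\lambda/A)^{-2}$, yields

$$\int_0^\infty\phi_\lambda\log\frac1{\phi_\lambda}\,d\lambda\le2\,\mathbb E\big[\xi\log(1+\xi/A)\big]+A\le2\big[\mathbb E\,U(\xi)-U(\mathbb E\xi)\big]+3A .$$

Here $U(r)=(1+r)\log(1+r)$, and the last step uses $r\log(1+r)\le r\log r+1$ at $r=(1+\xi)/A$.

Define the entropy $E(t)=\int U(f_t)\,d\pi$. It is nonnegative, and it is nonincreasing by Jensen's inequality. Integrate the last display over $y$, using the fact that $P^s$ does not increase integrals of nonnegative functions. Since $\tau+s\le7\tau$, inequality (8) becomes

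$$X_k\le C\big(1+E(H_k)-E(H_{k+3})\big).$$

The sum over $k$ telescopes to at most $C(n+3E(H))$. Finally, (6) gives $E(H)\le2\log(1+\theta/H)$. $\square$

## 5 Linear Predictive Control

### 5.1 Upper Bound

The controller revises its past decisions on dyadic blocks of time and replays the revisions in the future. The block schedule is that of Bentley and Saxe [4].

A block of level $j$ is an integer interval $I=(mH_j,(m+1)H_j]$. Consider the trajectories of (3) that start from rest, have load $w\mathbf 1_I$, and have control supported in $I$. Let $z_I=(x_I,u_I)$ be one of least margin, selected by a fixed rule. Because $\|P\|_\infty\le1$, finding it is a linear program over $I$.

Let $Z_j$ be the sum of the $z_I$ of level $j$, which is a trajectory with load $w$. The revision $d_j=Z_j-Z_{j-1}$ is a trajectory with zero load. With $S_j$ denoting delay by $H_j$ steps, the controller applies the control component of

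$$z=Z_0+\sum_{j=1}^n(2S_j-S_j^2)\,d_j. \tag{9}$$

The first term needs look-ahead $H$, and the other terms use only completed blocks. By linearity and time invariance, $z$ is the resulting trajectory.

**Theorem 1** *For the linear system (3) on any network, the controller (9) has margin at most $C\log(2+\theta/H)$ for every feasible load. Hence $\kappa_H\le C\log(2+\theta/H)$.*

**Proof** Let $(x^*,u^*)$ serve the load with margin at most one. On $I=(a,b]$, the control $u^*\mathbf 1_I$ and load $w\mathbf 1_I$ produce the state $x^*(t)-P^{t-a}x^*(a)$. Therefore $\|z_I\|\le2$. Rewrite (9) as

$$z=Z_n-\sum_{j=1}^n(1-S_j)^2d_j .$$

By (6), $P^{H_n}$ contracts the maximum norm by a factor of at least two. Summing over the current block and all earlier blocks gives $\|Z_n\|\le6$.

Fix $j$ and put $h=H_j$. We have $d_j=\sum_Id_I$, where $d_I$ is $z_I$ minus the trajectories of the two halves of $I$. Thus $\|d_I\|\le6$. The trajectory $(1-S_j)^2d_I$ vanishes before $I$ and has margin at most $24$ on $I$ and the next two blocks. For $t>b+2h$, its control vanishes and its state is

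$$P^{\,t-b-2h}(I-P^h)^2\xi_I,$$

where $\xi_I$ is the state of $d_I$ at time $b$.

At a given time and storage node, these free responses sum to at most $6\sum_{m\ge0}\Delta_h(mh)$ in modulus. Proposition 4 bounds their sum over all levels by $C\log(2+\theta/H)$, and Proposition 1 extends the bound to junctions. The other terms contribute at most $6+72n$. $\square$

This controller widens both limits in (1). The next result shows that even unlimited boosts would not improve the order of the pressure margin.

### 5.2 Lower Bound

As in [6], the loads accumulate an error over successively shorter time scales. Here the error is preserved by positive real zeros of a transfer function.

**Theorem 2** *For every $H\ge1$ and $r>0$, there is a tree with one compressor and $\theta\le rH$ whose linear system satisfies $\kappa_H\ge c\log(2+r)$. For large $r$, the bound holds for the pressure alone, even if the controller may use unbounded boosts.*

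**Proof** Since $\kappa_H\ge1$, it suffices to consider large $r$.

*Network.* Let $n$ now be a large even integer. A compressor edge with resistance $1$ and $a_k=1$ joins node $a$ to node $b$. For $j=0,\dots,n$, attach a lateral to $a$ if $j$ is even and to $b$ if $j$ is odd. Lateral $j$ is a path of any number of equal segments, with total storage $V_j=4H\,8^j$ and total resistance $R_j=8^{3j}$. Set $\Lambda_a=\Lambda_b=V_0/50$, and connect the supply to $a$ with resistance $50R_n$. Then $\theta\le C\,8^{4n}H$, so we may take $n\ge c\log r$.

For $s>0$, let $\psi_s$ equal one at $a$ and $b$ and satisfy $(s\Lambda+L)\psi_s=0$ at the other withdrawal nodes. Then $0\le\psi_s\le1$. Denote the values of $(s\Lambda+L)\psi_s$ at $a$ and $b$ by $\mathcal Y_a(s)$ and $\mathcal Y_b(s)$. The contribution $\mathcal Y_j$ of lateral $j$ satisfies

$$\frac{sV_j}{1+sR_jV_j}\le \mathcal Y_j(s)\le\min\Big\{sV_j,\ \sqrt{sV_j/R_j}\Big\}.$$

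Indeed, $\mathcal Y_j=s\sum\Lambda_i\psi_s(i)$ over the lateral, where $1-R_j\mathcal Y_j\le\psi_s\le1$. This gives the first two bounds. For segments of storage $v$ and resistance $p$, the value $\mathcal Y_j$ is obtained by iterating the increasing map $\mathcal Y\mapsto(p+1/(sv+\mathcal Y))^{-1}$ from zero. Its positive fixed point satisfies $\mathcal Y^2\le sv/p$, which gives the third.

At $\omega_j=1/(R_jV_j)$ we obtain $R_j\mathcal Y_j\ge1/2$, and $R_j\mathcal Y_i\le8^{-|i-j|}$ for $i\ne j$. The side containing lateral $j$ therefore has $R_j\mathcal Y\ge1/2$, while the other side has $R_j\mathcal Y\le\frac{16}{63}+\frac2{50}<\frac13$. By continuity, for each $j\ge1$ there is $s_j\in(\omega_j,\omega_{j-1})$ with $\mathcal Y_a(s_j)=\mathcal Y_b(s_j)$.

Define

$$W_j(x)=\frac{s_j\psi_{s_j}'\Lambda x}{2\mathcal Y_a(s_j)},\qquad y(x)=\frac{x_a+x_b}2 .$$

Then $|W_j(x)|\le\|x\|_\infty$. Write $W_j(t)$ and $y(t)$ for their values along a trajectory. Multiplying (3) by $\psi_{s_j}'$ eliminates the control. In every step without load,

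$$W_j(t)-W_j(t-1)=s_j\big(W_j(t)-y(t)\big). \tag{10}$$

The same holds after a kick if $W_j(t-1)$ includes the kick.

*Feasible kicks.* Put $\omega=\omega_j$. The control $(1-\omega)^{-t}$ has the zero-load solution $(1-\omega)^{-t}X$. Here $X$ equals $-q\psi_\omega/\mathcal Y_a$ on the side of $a$ and $q\psi_\omega/\mathcal Y_b$ on the side of $b$, where $q=(1+1/\mathcal Y_a+1/\mathcal Y_b)^{-1}$ and the $\mathcal Y$ are evaluated at $\omega$. Thus $\|X\|_\infty\le1$, and the bounds above give $|y(X)|\ge1/12$. By (10),

$$|W_j(X)|=\frac{s_j|y(X)|}{s_j-\omega}\ge\frac1{12}.$$

Start from rest at time $-m_j$, where $m_j=4/\omega_j$, and apply half of this control with a suitable sign. The margin is at most one up to time zero. The state reached, denoted by $-\xi_j$, satisfies

$$W_j(\xi_j)\ge\tfrac12\big(\tfrac1{12}-e^{-4}\big)\ge\tfrac1{32}.$$

The kick $\xi_j$ returns it to rest. Hence a load made of such kicks is feasible if each $\xi_j$ is preceded by $m_j$ steps without a kick.

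*Accumulation.* Suppose that a controller keeps $\|x(t)\|_\infty\le K$ for every feasible load. Suppose also that we have built a feasible load of this form with no kicks after time $t$. Iterating (10) for the bounded closed-loop trajectory gives, with $s=s_{j+2}$,

$$W_{j+2}(t)=\frac s{s_j}W_j(t)+\Big(1-\frac s{s_j}\Big)\sum_{k\ge1}s(1-s)^{k-1}W_j(t+k).$$

This is a weighted average. Since $s<\omega_j/4096$, the times before $t+m_j$ have total weight less than $1/2$. Let $A$ be the supremum of $W_j$ from time $t$ onward, and let $A^+\le A$ be its supremum from time $t+m_j$ onward. Then $W_{j+2}(t)\le(A+A^+)/2$, so

$$\max\{A,\ A^++\tfrac1{32}\}\ge W_{j+2}(t)+\tfrac1{64}.$$

If the maximum is $A$, move to a time at which $W_j$ is within $1/128$ of $A$. Otherwise choose $t^*\ge t+m_j$ at which $W_j$ is within $1/128$ of $A^+$, and add the kick $\xi_j$ at time $t^*+H-1$. The trajectory up to time $t^*$ is unchanged. By (10), $W_j$ then falls by at most $2KHs_j$ before the kick.

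In either case we obtain a feasible load and a time, with no later kick, at which

$$W_j\ge W_{j+2}(t)+\tfrac1{128}-2KHs_j .$$

Start from $W_n(0)=0$ and repeat for $j=n-2,n-4,\dots,2$. These $s_j$ sum to less than $1/(4H)$, and the final value of $W_2$ is at most $K+1$. Thus $\frac32K+1\ge(n/2-1)/128$. $\square$

## 6 Nonlinear Predictive Control

### 6.1 Upper Bound

Superposition is not available for (2), so we use a different controller. It combines the max-weight principle [17] with a hyperbolic cosine potential [16]. Let $\psi(s)=\cosh(s/A)$, where $A$ is chosen below. At step $t$, solve the following program in $(\hat x^-,\hat x^+,\hat u)$ to global optimality:

$$\begin{aligned}&\text{minimize}&&\sum_j\Lambda_j\,\psi'\big(\varrho(x_j(t-1))\big)\big(\varrho(\hat x_j^+)-\varrho(\hat x_j^-)\big),\\&\text{subject to}&&\Lambda\big(\varrho(\hat x^+)-\varrho(\hat x^-)\big)=Q'F(\hat u-Q\hat x^+)-w(t),\\&&&\|\hat x^\pm\|_\infty\le1,\qquad|\hat u_k|\le a_k.\end{aligned} \tag{11}$$

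Then apply $u(t)=\hat u$. The initial state $\hat x^-$ is a decision variable, and the measured state enters only through the objective. The constraint set is compact, and it is nonempty for every feasible load.

**Theorem 3** *There is an absolute constant $C$ with the following property. Consider the nonlinear system (2) on any network, and let*

$$K=C(2+\theta)^{2/3}\log^{4/3}(2+\theta).$$

*If $\varepsilon K\le1/2$, then the controller (11), with $A$ depending only on $\theta$, keeps $\|x(t)\|_\infty\le K$ and $|u_k(t)|\le a_k$ for all $t$ and every feasible load. Hence $\kappa_1\le K$.*

**Proof** Extend $\varrho$ linearly outside $|\varepsilon x|\le1/2$, so that its slope lies in $[\frac12,2]$ everywhere. Each step of (2) then has a unique solution, which minimizes a strictly convex coercive function. The bound proved below shows that the extension is never used.

*Error dynamics.* Let $(x^*,u^*)$ serve the load with margin at most one, and define

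$$e=\varrho(x)-\varrho(x^*),\qquad \Phi=\sum_j\Lambda_j\psi(e_j).$$

For step $t$, put $z=\varrho(x(t-1))$, $f=x(t)-\hat x^+$, $v=\varrho(f)$ and $M(t)=\|v\|_\infty$. Componentwise, $|e(t)-v|\le4$ and $|e(t-1)-z|\le2$. Subtracting the dynamic constraint in (11) from (2) gives

$$\Lambda\big(e(t)-e(t-1)\big)=-\tilde Lf+\Lambda\zeta, \tag{12}$$

where

$$\zeta=\varrho(\hat x^+)-\varrho(\hat x^-)-\varrho(x^*(t))+\varrho(x^*(t-1)),\qquad\|\zeta\|_\infty\le8 .$$

The matrix $\tilde L=Q'\tilde GQ$ is formed from secant slopes of $F$. By (5) and $|f|\le2|v|$, these satisfy $\tilde g_k\ge g_k/\sqrt{1+4M(t)}$. The optimality of (11) gives $\sum_j\Lambda_j\psi'(z_j)\zeta_j\le0$.

At junctions, $\tilde Lf=0$. A positive maximum of $f$ is therefore attained at a storage node $j$, where $(\tilde Lf)_j\ge0$. There we have $\varrho(x_j(t))\le z_j+4$. Negative minima are treated in the same way. It follows that $M(t)$ is attained at a storage node and, with $M(0)=0$,

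$$M(t)\le M(t-1)+8. \tag{13}$$

*Change of the potential.* Let $B(p,v)=\psi(p)-\psi(v)-\psi'(v)(p-v)$ and $\mathcal D=\sum_j\psi'(v_j)(\tilde Lf)_j$. Equation (12) and optimality give

$$\Phi(t)-\Phi(t-1)\le-\mathcal D+\sum_j\Lambda_j\Big[8|\psi'(v_j)-\psi'(z_j)|+B(e_j(t),v_j)-B(e_j(t-1),v_j)\Big].$$

We claim that each bracket is at most $C_1\psi(v_j)/A^2$, for an absolute $C_1\ge1$, once $A$ exceeds an absolute constant. We use $\psi''=\psi/A^2$ and $|\psi'|\le\psi/A$. The middle term has the claimed size. For the other two, put $d=|e_j(t-1)-v_j|$.

- If $d\le A$, their sum is at most $\big(C(d+2)-cd^2\big)\psi(v_j)/A^2$, which also has the claimed size.
- If $d>A$, let $p$ be the larger of $\psi(v_j)$ and $\psi(e_j(t-1))$. The first term is at most $Cp/A$. Restricting the integral remainder for $B(e_j(t-1),v_j)$ to an interval of length $A$ next to the endpoint where $\psi=p$ shows that it is at least $cp$. The sum is then negative.

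This proves the claim, and so

$$\Phi(t)-\Phi(t-1)\le-\mathcal D+C_1V\psi(M(t))/A^2. \tag{14}$$

*Dissipation.* Put $\Gamma(s)=\int_0^s\sqrt{\psi''}$. On each edge, the slope bound on $\varrho$ and the Cauchy–Schwarz inequality give

$$(f_j-f_i)\big(\psi'(v_j)-\psi'(v_i)\big)\ge\tfrac12\big(\Gamma(v_j)-\Gamma(v_i)\big)^2,$$

with zero values at supply nodes. Every vector $\phi$ satisfies $\phi'L\phi\ge\phi_j^2/R$ at storage nodes. Also $\Gamma(M)^2\ge c\,\psi(M)$ for $M\ge A$. Therefore

$$\mathcal D\ge\frac{c\,\psi(M(t))}{R\sqrt{M(t)}}\qquad\text{whenever }M(t)\ge A. \tag{15}$$

*Induction.* Set

$$M_*=C_2(2+\theta)^{2/3}\log^{4/3}(2+\theta),\qquad A^2=C_3(2+\theta)\sqrt{M_*},$$

with $C_2\ge1$. Fix $C_3$ so large that (14) and (15) imply

$$\Phi(t)-\Phi(t-1)\le-V\psi(M(t))/A^2\qquad\text{whenever }A\le M(t)\le2M_*. \tag{16}$$

Then fix $C_2$ so large that $M_*\ge8$ and $A\log(8A^2)\le M_*$. This is possible uniformly in $\theta$, because $A$ is a constant multiple of $C_2^{1/4}(2+\theta)^{2/3}\log^{1/3}(2+\theta)$.

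We show that $\Phi(t)\le4V$ and $M(t)\le M_*$ for all $t$. Both hold at $t=0$. If they hold at $t-1$, then $M(t)\le2M_*$ by (13). If $M(t)<A$, then $\Phi(t)\le V\psi(A+4)\le4V$, and both hold at $t$. Otherwise (16) gives $\Phi(t)\le4V$ and $\psi(M(t))\le4A^2$, so $M(t)\le A\log(8A^2)\le M_*$.

Finally, $\|x(t)\|_\infty\le2M_*+1$. $\square$

### 6.2 Lower Bound

The exponent $2/3$ cannot be improved. Under quadratic friction, alternating injections and withdrawals make a pipe act like a shut valve. The load can therefore select which storage nodes exchange gas. Selecting the interacting pairs is also the source of polynomial lower bounds for the carpool problem [1].

**Theorem 4** *For every $H\ge1$ and every $r$ above an absolute constant, there is a network with $\theta\le rH$ whose nonlinear system satisfies*

$$\kappa_H\ge c\,r^{2/3}\log^{-4/3}r$$

*for all sufficiently small $\varepsilon$.*

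**Proof** Given $K\ge2$, we construct a network with $\theta\le CHK^{3/2}\log^2K$ on which no controller has margin $K$. This implies the theorem. Terms $o(1)$ vanish as $\varepsilon\to0$ and $N\to\infty$ with the other parameters fixed, uniformly in time.

*Valves.* A valve is a path of $2N$ edges whose interior nodes are junctions. Each edge has the flow law $\gamma\operatorname{sgn}(y)|y|^{1/2}$, with $\gamma=N^{3/4}$. The valve is *open* if it carries no load. It is *shut* if the loads force its edges to carry $q+\gamma/2$ and $q-\gamma/2$ alternately, with the loads at its ends cancelling the alternating part. In both cases the end nodes exchange only the through-flow $q$.

Let $d$ be the drop of $x$ between the ends, plus any boost on the first edge. Summing the edge drops gives

$$d=2N^{-1/2}q|q|\quad\text{(open)},\qquad q=\tfrac12N^{-1/4}d\quad\text{(shut, }|d|\le N).$$

Thus an open valve with bounded flow has $d=o(1)$, and a shut valve with bounded drop has $q=o(1)$.

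*Network.* Let $n=\lceil16K\rceil+48$. There are $2n$ storage nodes, called tanks, each with $\Lambda_j=1$. Tanks $2i-1$ and $2i$ form stage $i$. They are joined by a valve whose first edge has a compressor with scaled boost range $[0,\frac12]$, that is, $y_k^0=a_k=\frac14$. Each tank of stage $i$ is joined to each tank of stage $i+1$ by a valve without a compressor.

To bound $R$, also connect the tanks by a balanced binary search tree on $\{1,\dots,2n\}$ with $h=\lceil\log_2(2n+1)\rceil$ levels. Connect its root to the supply. These edges are called *leaks*. They have $y_k^0=0$ and a common coefficient $c_0$, chosen so that

$$\eta:=3(H+1)c_0\sqrt{2K}=\frac1{64h}.$$

Then $R\le2\sqrt2\,h/c_0$ and $V=2n$, which gives the required bound on $\theta$.

Each tank meets at most three leaks. While $\|x\|_\infty\le K$, the leaks change any tank by at most $\eta+o(1)$ in $H+1$ steps. We also need their effect on the moment

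$$\mathcal J=\sum_{i=1}^n i\,\big(\varrho(x_{2i-1})+\varrho(x_{2i})\big).$$

The leaks at each depth of the tree span at most $n$ stages in total, and the supply edge has weight at most $n$ in $\mathcal J$. They therefore change $\mathcal J$ by at most $nh\eta/3$ in $H+1$ steps.

*Loads.* Suppose that a controller has margin at most $K$ for every feasible load. The load proceeds in rounds of $H+1$ steps. In step 1, only the valves within stages are open. In steps $2,\dots,H$, all valves are shut.

OC starts each round with all tanks at zero. It applies a boost $\beta_i\in\{0,\frac12\}$ in stage $i$ during step 1, and no boost afterwards. If leaks and shut valves carried no through-flow, the tanks of stage $i$ would stay at $\mp\beta_i/2+o(1)$. Along that trajectory, the neglected flows total at most $\eta+o(1)$ per tank. By the maximum principle used for (13), the true values differ by at most $\eta+o(1)$. The interior nodes of valves exceed the largest tank modulus by at most $\frac14+o(1)$. So OC respects (1) for every choice of the $\beta_i$.

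The load of step $H+1$ is first seen by the controller at step 2. It may therefore depend on the controller's state $x$ after step 1. Choose each $\beta_i$ so that

$$|x_{2i}-x_{2i-1}-\beta_i|\ge\tfrac14 .$$

If the expression inside the modulus is positive, call tank $2i$ *high* and tank $2i-1$ *low*. Otherwise reverse the names.

The load of step $H+1$ contains the kick that returns all tanks of the OC trajectory to zero. It also opens the valve from the high tank of each stage to the low tank of the next stage, and shuts all other valves. The tanks of the OC trajectory remain at zero, so the load is feasible through any number of rounds.

*Growth of the moment.* In the controller's trajectory, just after the kick, each high tank exceeds its low partner by at least $\frac14-4\eta-o(1)$. All tank values are at most $K+1+o(1)$ in modulus.

In step $H+1$, each tank meets at most one open valve. Mass balance bounds the flow through that valve independently of $N$, so its two tanks equalize up to $o(1)$. The flow is thus at least half of their initial difference, minus $\eta+o(1)$. Summing over stages, the open valves increase $\mathcal J$ by at least

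$$(n-2)\big(\tfrac18-2\eta\big)-(K+1)-n\eta-o(1).$$

Flows within a stage do not change $\mathcal J$, and shut valves change it by $o(1)$. Leaks change it by at most $nh\eta/3$. The kick changes it by at most $nh\eta/3+o(1)$, since that bounds the moment of the OC trajectory. In each round, $\mathcal J$ therefore grows by at least

$$\frac n{16}-K-\frac54-o(1)\ge1,$$

once $N$ is large and $\varepsilon$ is small. This contradicts the boundedness of the tank values. $\square$

By Theorem 1 and Section 2.3, every linearization of this network about an admissible state has margin factor $O(\log r)$. The nonlinear system requires at least $r^{2/3-o(1)}$.

## 7 Conclusions

For the friction-dominated model considered here, the worst-case feasibility gap between predictive and optimal control is determined by the network time constant. Theorems 1 and 2 show that it has exact order $\log(2+\theta/H)$ for linear dynamics. Theorems 3 and 4 show that it is $\theta^{2/3}$, up to logarithms, for quadratic friction with a one-step forecast and a sufficiently narrow pressure band. Proposition 2 shows that a breakdown of energy-minimizing one-step MPC need not indicate that the load is close to infeasible. The program (11) uses the same forecast and remains solvable for every feasible load.

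These results concern orders of growth, and the constants have not been optimized. They do not address compressor energy, gas inertia or limits on pipe flows. The construction in Theorem 4 uses injections, flow reversal and junctions without storage. It remains open whether the logarithmic law holds for the nonlinear system when all loads are withdrawals, and whether $\theta$ can be replaced by $\theta/H$ in Theorem 3 when a longer forecast is available.
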